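# Computability and Ackermann-Completeness of Inference for Stochastic Macro Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the probabilities defined by an arbitrary stochastic macro grammar can be computed to any precision. This includes its normalizing constant, the probability of a word or of a decidable language, and its distance from another grammar. Our approach rests on a tail bound: in a grammar of size $n$, the finite derivations longer than $A_{O(n)}(q)$ have total probability at most $1/q$, where $A_k$ is the $k$-th level of the Ackermann function. The level $O(n)$ is optimal. We also prove that approximating the distance between two grammars is Ackermann-complete, and that approximating the probability of a regular language is non-elementary. The lower bounds hold already for the expansive grammars to which the inside-outside algorithm applies.

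**Keywords:** macro grammars, stochastic grammars, termination probability, Ackermann function

## 1. Introduction

Macro grammars (Fischer, 1968) extend context-free grammars by giving parameters to non-terminals, and in their outside-in (OI) form they generate exactly the indexed languages. Kambe et al. (2021) proposed stochastic macro grammars (SMGs) as language models. They gave an inside-outside algorithm for training *expansive* SMGs, in which every word has finitely many derivations.

To use a trained model, one has to sum over infinitely many derivations. Such sums give the probability of a set of words, the distance between a learned grammar and an intended one, and even the probability of a single word if the grammar is not expansive. The most basic sum is the normalizing constant, that is, the probability that any word is generated at all. For stochastic context-free grammars (SCFGs), inside-outside training always makes this constant equal to 1 (Chi and Geman, 1998). For SMGs it need not, as Example 1 shows.

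In this paper, we prove that all these sums are computable for all SMGs, and we determine how slowly they can converge.

1. In an SMG of size $n$, the finite derivations with more than $A_{O(n)}(q)$ steps have total probability at most $1/q$ (Theorem 9). Hence the sums above can be approximated to any precision, and the whole class is identifiable in the limit from random positive examples (Corollaries 10 and 11).
2. The level $O(n)$ cannot be lowered. There is an SMG of size $O(k)$ that terminates almost surely and whose median word is longer than $A_k(1)$ (Theorem 14).
3. Approximating the total variation distance between two SMGs is Ackermann-complete. So is approximating the probability of one fixed deterministic one-counter language (Theorem 16). Approximating the probability of a given regular language is Tower-hard (Theorem 17).

The difficulty in the first result is to know when to stop summing. Enumerating derivations gives lower bounds, but the probability not yet accounted for may belong either to long derivations or to infinite ones. For SCFGs, the two are separated by solving finitely many polynomial equations. For SMGs, the unknowns are power series that are substituted into one another, and the solutions are in general not algebraic.

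Our key idea is to study the *missing* probability during fixpoint iteration, one strongly connected component at a time. It evolves under concave maps, and there are two cases. If the concavity is substantial, then once the iteration slows down, almost all of the missing probability stays missing forever. Otherwise, the arguments that get copied terminate with probability nearly 1, and the component is close to a finite polynomial system. In both cases the component converges at an elementary rate, however slowly the components below it converge. Each component then costs a constant number of levels of the Ackermann function.

**Related Work.** For SCFGs, Booth and Thompson (1973) studied when the normalizing constant is 1, and Etessami et al. (2012) approximated it in polynomial time. The probability of a regular language under an SCFG can be approximated in polynomial space, and in polynomial time under a non-criticality assumption (Etessami and Yannakakis, 2009; Etessami et al., 2013). Derivation lengths have polynomially bounded tails (Brázdil et al., 2015). For almost surely terminating SCFGs, de la Higuera et al. (2014) showed that comparing the distance exactly with a threshold is undecidable, and noted that enumeration approximates it.

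Under the continuation-passing translation, SMGs are order-2 probabilistic higher-order recursion schemes (PHORS). Kobayashi et al. (2020) proved that almost sure termination of order-2 PHORS is undecidable. They asked whether termination probabilities of PHORS can be approximated, and gave a sound procedure for upper bounds without a completeness guarantee. Corollary 10 answers their question for the schemes that come from macro grammars. The closest positive results concern affine PHORS (Li et al., 2022) and their extensions with bounded or restricted copying (Dal Lago et al., 2026). Those classes have algebraic generating functions, whereas we allow arguments to be copied freely. Ideas borrowed for individual proofs are credited where they are used.

**Structure of the Paper.** Section 2 recalls SMGs and fixes notation. Section 3 proves the tail bound and its consequences. Section 4 proves the lower bounds, and Section 5 discusses what is left open.

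## 2. Stochastic Macro Grammars

We follow Kambe et al. (2021), except that we allow the empty word and require rational probabilities.

**Definition 1 (Stochastic macro grammars)** *An SMG is a tuple $\mathcal G=(\mathcal A,\mathcal N,\mathcal R,S,\phi)$. Here $\mathcal A$ is a finite set of terminals, $\mathcal N$ assigns arities to finitely many non-terminals, and $S$ is a non-terminal of arity $0$. The finite set $\mathcal R$ consists of rules $F\,x_1\cdots x_{\mathcal N(F)}\to t$, where*
$$t::=x_i\mid a\mid\epsilon\mid t_1\cdot t_2\mid G\,t_1\cdots t_{\mathcal N(G)}.$$
*The map $\phi$ gives each rule a positive rational probability, and these sum to $1$ for each non-terminal.*

A *step* takes the leftmost outermost subterm of the form $F\,t_1\cdots t_k$, draws a rule $F\,x_1\cdots x_k\to t$ according to $\phi$, and replaces the subterm by $[t_1/x_1,\dots,t_k/x_k]t$. A *derivation* is a finite sequence of steps ending in a word. Its probability is the product of the probabilities of its rules.

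For a word $W$, let $\mathit{Prob}_{\mathcal G}(W)$ be the total probability of the derivations from $S$ to $W$, and extend this additively to languages. The *normalizing constant* is $Z_{\mathcal G}=\mathit{Prob}_{\mathcal G}(\mathcal A^*)$, and $\mathcal G$ is *consistent* if $Z_{\mathcal G}=1$. We put
$$\mathit{dist}(\mathcal G,\mathcal G')=\tfrac12\sum_W|\mathit{Prob}_{\mathcal G}(W)-\mathit{Prob}_{\mathcal G'}(W)|.$$
We write $\mathit{tail}_{\mathcal G}(N)$ for the total probability of the derivations from $S$ with more than $N$ steps. Infinite rewriting sequences do not contribute to it. The *size* of $\mathcal G$ is the number of symbol occurrences in its rules plus the total bit length of its probabilities.

**Definition 2 (Expansive grammars)** *An SMG is expansive if $S$ occurs on no right-hand side and every rule for another non-terminal has two properties. First, its right-hand side contains all the parameters. Second, the right-hand side has more symbols than the left-hand side, or equally many symbols but fewer non-terminals of positive arity.*

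**Example 1** Consider the expansive rules
$$S\to B,\qquad B\to\mathtt a\cdot\mathtt a\mid\mathtt b\cdot(F\,B),\qquad F\,x\to\mathtt c\cdot(F(x\cdot x))\mid x\cdot x.$$
The word $\mathtt{bca}^8$ has exactly one derivation. Inside-outside training on this word therefore returns the relative frequencies of the rules: $4/5$ and $1/5$ for $B$, and $1/2$ for each rule of $F$. In the trained grammar, a $B$ produces $2^j$ new copies of $B$ with probability $2^{-j}/5$ for every $j\ge1$. This branching process has infinite mean, so $Z_{\mathcal G}<1$. Explicitly, $Z_{\mathcal G}$ is the least non-negative solution of $z=\frac45+\frac15\sum_{j\ge1}2^{-j}z^{2^j}$. □

The next lemma says that copies of an argument are rewritten independently. Free variables are treated as terminals.

**Lemma 3** *The derivations from $[t_1/x_1,\dots,t_k/x_k]t$ correspond bijectively to the choices of a derivation from $t$, with result $w$, together with one derivation from $t_i$ for each occurrence of $x_i$ in $w$. Lengths add, probabilities multiply, and the resulting word is obtained by substitution into $w$.*

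**Proof** A copy of $t_i$ is not rewritten while it lies below a non-terminal or to the right of one. Afterwards it is never copied or deleted, and it is rewritten to a word before any other step takes place. ∎

We use the Ackermann functions $A_0(m)=m+1$ and $A_{k+1}(m)=A_k^{m+1}(1)$, where the superscript denotes iteration. They increase in both arguments, every primitive recursive function is bounded by one of them, and
$$A_k(m+1)\le A_{k+1}(m),\qquad A_k^j(m)\le A_{k+1}(m+j),\qquad A_k(A_{k+1}(m))\le A_{k+2}(m).\tag{1}$$
Let $\mathit{tower}(0)=1$ and $\mathit{tower}(m+1)=2^{\mathit{tower}(m)}$. The letter $E$ denotes an increasing elementary function, which may change from one statement to another but never depends on the input. Note that a positive rational computed in elementary time from an input of length $n$ is at least $1/E(n)$.

The class Ackermann consists of the problems solvable in time $A_{r(n)}(1)$ for some primitive recursive $r$. The class Tower consists of those solvable in time $\mathit{tower}(r(n))$ for some elementary $r$. Hardness refers to primitive recursive and elementary many-one reductions, respectively (Schmitz, 2016).

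## 3. The Tail Bound for Macro Grammars

The goal of this section is to bound $\mathit{tail}_{\mathcal G}$ in terms of the size of $\mathcal G$ alone. We do so by finding a modulus of continuity for the generating function of derivation lengths.

A *series* will mean a power series $f$ in finitely many commuting variables, with non-negative coefficients, whose *mass* $|f|=f(1,\dots,1)$ is at most 1. Its *monomials* are those with positive coefficient. We write $f\sqsubseteq g$ for the coefficientwise order. Composition of series is monotone and preserves increasing limits. If $f\sqsubseteq g$, then
$$0\le g(x)-f(x)\le|g|-|f|\qquad\text{for all }x\in[0,1]^k.\tag{2}$$

**Definition 4 (Composition systems)** *A composition system is a finite set of symbols with arities. A symbol is either basic or defined. A basic symbol comes with a rational polynomial series of degree at most $2$. A defined symbol $F$ comes with an equation*
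$$F=G(H_1,\dots,H_m),$$
*where $G$ has arity $m$ and each $H_i$ has the arity of $F$. The system has size $n$ if $n$ bounds the number of symbols, the arities, and the bit lengths of the coefficients.*

Define polynomials $p_K^{(j)}$ as follows. For basic $K$, each $p_K^{(j)}$ is the given polynomial. For defined $F$, let $p_F^{(0)}=0$ and $p_F^{(j+1)}=p_G^{(j)}(p_{H_1}^{(j)},\dots,p_{H_m}^{(j)})$. These polynomials increase to the least solution of the system, which we denote by $(f_K)$. Whenever we discuss a defined symbol $F$, the letters $G,H_1,\dots,H_m$ refer to its equation, and $y_1,\dots,y_m$ are the variables of $f_G$.

**Lemma 5** *For an SMG of size $n$, there is a composition system of size $O(n)$ with a unary symbol $S$ such that the coefficient of $s^\ell$ in $f_S(s)$ is the total probability of the derivations of length $\ell$ from $S$.*

**Proof** Give a derivation of length $\ell$, whose result contains $\nu_i$ occurrences of $x_i$, the weight $s^\ell\prod_i x_i^{\nu_i}$ times its probability. Let $[t]$ be the sum of the weights of the derivations from $t$, and let $[F]=[F\,x_1\cdots x_k]$. By Lemma 3,
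$$[x_i]=x_i,\quad[a]=[\epsilon]=1,\quad[t_1\cdot t_2]=[t_1][t_2],\quad[G\,t_1\cdots t_m]=[G](s,[t_1],\dots,[t_m]),$$
$$[F]=s\sum_{F\,x_1\cdots x_k\to t}\phi(F\,x_1\cdots x_k\to t)\,[t].$$
Take a symbol for each non-terminal and for each subterm occurrence in a rule. The identities form a composition system whose basic polynomials are $1$, projections, $y_1y_2$, and polynomials $y_0\sum_j\phi_jy_j$. In any solution, the coefficients of $s^0,\dots,s^\ell$ in the series of the non-terminals determine those of $s^{\ell+1}$, and the coefficients of $s^0$ vanish. So the solution is unique, and in particular least. ∎

We first remove dependencies that have no effect. Call $K$ *null* if $f_K=0$. In the equation of $F$, call a monomial of $f_G$ *dead* if it contains some $y_i$ with $H_i$ null, and *live* otherwise. A system is *trim* if all null symbols are basic and, in every equation, each $y_i$ with $H_i$ non-null occurs in a live monomial.

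To make a system trim, turn its null symbols into basic zeros, and replace each offending $H_i$ by a basic zero of the same arity. Only live monomials contribute to the iteration, so no $p_K^{(j)}$ changes, and the size at most doubles. We use trimming only to prove a bound, so it need not be effective.

In a trim system, the remaining dependencies are not too weak.

**Lemma 6** *For a trim system of size $n$, there are $j_0\le E(n)$ and $c\in[1/E(n),1]$ such that the following hold for every equation, where $p=p_G^{(j_0)}$ and $a=(|p_{H_1}^{(j_0)}|,\dots,|p_{H_m}^{(j_0)}|)$.*

*(a) If $H_i$ is non-null, then $\partial_ip(a)\ge c$.*

*(b) If $y_i^2$ divides a live monomial of $f_G$, then $\partial_i^2p(a)\ge c$.*

*(c) If $f_G$ has a dead monomial, then the coefficients of the dead monomials of $p$ sum to at least $c$.*

**Proof** The *profile* of a polynomial series $g$ is the set of pairs $(\beta,J)$ such that $\beta$ is a multi-index of order at most 2, $J$ is a set of variables, and $\partial^\beta g$ is positive at the indicator vector of $J$. At a non-negative point, positivity of $\partial^\beta g$ depends only on which coordinates are positive. By the chain rule, the profile of a composition is therefore determined by the profiles of its constituents.

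The profiles of the $p_K^{(j)}$ increase with $j$, and they remain constant once a step changes none of them. Hence they are constant from $j_0=n(n+1)^22^n$ on. Every monomial of $f_K$ occurs in some $p_K^{(j)}$. It follows that $a_i>0$ exactly when $H_i$ is non-null, and that the quantities in (a)–(c) are positive under the stated hypotheses. They are rationals computable in elementary time, which gives $c$. ∎

We also need the fact that an approximate fixpoint of a polynomial map, if it lies below the least fixpoint, is close to it.

**Lemma 7** *Let $P$ be a polynomial map with non-negative rational coefficients and description length $\ell$. Suppose that it has a least non-negative fixpoint $v^*$. If $0\le v\le v^*$ and $\|P(v)-v\|_1\le1/E(\ell+q)$, then $\|v^*-v\|_1\le1/q$.*

**Proof** The set $\{v\mid0\le v\le v^*,\ \|v^*-v\|_1\ge1/q\}$ is compact and contains no fixpoint. If it is non-empty, $\|P(v)-v\|_1$ has a positive minimum on it. This minimum is defined over the reals by a first-order formula of length elementary in $\ell+q$. Quantifier elimination takes elementary time (Collins, 1975), so the minimum is a root of a non-zero integer polynomial with elementarily bounded coefficients. Cauchy's lower bound on non-zero roots finishes the proof. ∎

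The *dependency graph* of a trim system has edges from each defined $F$ to $G$ and to the non-null $H_i$. A *component* is a strongly connected component consisting of defined symbols. For a component $C$, we iterate only the equations of $C$ and give all other symbols their exact values:
$$g_K^{(j)}=f_K\quad(K\notin C),\qquad g_F^{(0)}=0,\quad g_F^{(j+1)}=g_G^{(j)}(g_{H_1}^{(j)},\dots,g_{H_m}^{(j)})\quad(F\in C).$$
By induction, $p_K^{(j)}\sqsubseteq g_K^{(j)}\sqsubseteq g_K^{(j+1)}\sqsubseteq f_K$, so $g_K^{(j)}$ converges to $f_K$.

The following lemma is the core of the paper. Its Step 2 is a quantitative version of the classical uniqueness argument for monotone concave operators (Krasnosel'skii, 1964).

**Lemma 8** *Let $C$ be a component of a trim system of size $n$, and let $q\ge2$. There is $h\le E(n+q)$ such that*
$$|f_F|-|g_F^{(h)}|\le1/q\qquad\text{for all }F\in C.\tag{3}$$

**Proof** Discard the non-null symbols that are not reachable from $C$. Take $j_0$ and $c$ from Lemma 6, and put $\delta=1/q$. We use a number $\theta=1/E(n+q)$ that is at most $c^{n+1}\delta^2/4$ and small enough for the application of Lemma 7 in Step 4. Put
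$$\gamma=\theta\delta c^n,\qquad\eta=(\gamma/2)(c/2)^n.$$

*Step 1: the missing mass.* Let $e_K^{(j)}=1-|g_K^{(j)}|$. For a vector $u$ with an entry in $[0,1]$ for each symbol, and for a defined symbol $F$, let
$$\Psi_j(u)_F=u_G+|g_G^{(j)}|-g_G^{(j)}(1-u_{H_1},\dots,1-u_{H_m}).$$
Then $\Psi_j(0)=0$ and $\Psi_j(e^{(j)})_F=e_F^{(j+1)}$, whether or not $F\in C$. A monomial $y^\nu$ of $g_G^{(j)}$ contributes its coefficient times
$$1-\prod_i(1-u_{H_i})^{\nu_i}.\tag{4}$$
Hence $\Psi_j(u)$ is non-decreasing in both $u$ and $j$.

The sum $\sum_{F\in C}e_F^{(j)}$ is non-increasing and lies in $[0,n]$. So there is $h$ with $j_0\le h\le j_0+n/\eta$ such that $e_F^{(h)}-e_F^{(h+1)}\le\eta$ for all $F$. We prove (3) for this $h$. Write $e=e^{(h)}$ and $\Psi=\Psi_h$, so that
$$e_F-\eta\le\Psi(e)_F\le e_F.\tag{5}$$

For every edge $F\to K$ and all $0\le u\le u'\le e$, we have
$$\Psi(u')_F-\Psi(u)_F\ge c\,(u'_K-u_K).\tag{6}$$
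For $K=G$, this comes from the term $u_G$. For $K=H_i$, use the notation of Lemma 6. Since $p\sqsubseteq g_G^{(h)}$ and $1-u'_{H_l}\ge a_l$ for all $l$, the difference is at least $\partial_ip(a)(u'_K-u_K)$, and (a) applies. Taking $u=0$ and $u'=e$ in (6) gives
$$e_F\ge c\,e_K\qquad\text{for every edge }F\to K.\tag{7}$$

For $\lambda\in[0,1]$, let $e[\lambda]$ be the vector $e$ with its entries in $C$ multiplied by $\lambda$, and let $\psi_F(\lambda)=\Psi(e[\lambda])_F$. A product of non-negative, non-increasing affine functions is convex. By (4), $\psi_F$ is therefore concave and non-decreasing. Define the *gain* of $F\in C$ by
$$\Delta_F=\psi_F(1-\delta)-(1-\delta)\psi_F(1).$$
Concavity gives $\Delta_F\ge\delta\,\psi_F(0)\ge0$.

*Step 2: the case of a large gain.* Suppose that $\Delta_{F_0}\ge\gamma$ for some $F_0\in C$. For $F\in C$, let $d(F)$ be the length of a shortest path from $F$ to $F_0$, and put $w_F=(\gamma/2)(c/2)^{d(F)}\ge\eta$. Put $w_K=0$ outside $C$, and let $u=e[1-\delta]+w$.

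We have $\delta e_{F_0}\ge\delta\psi_{F_0}(1)\ge\Delta_{F_0}\ge\gamma$. By (7), $\delta e_F\ge c^{d(F)}\gamma\ge w_F$ for all $F\in C$. Thus $u\le e$.

Next we claim that
$$\Psi(u)_F\ge(1-\delta)\Psi(e)_F+2w_F\qquad(F\in C).$$
For $F=F_0$, this follows from $\Delta_{F_0}\ge\gamma=2w_{F_0}$. Otherwise, take an edge $F\to K$ inside $C$ with $d(K)=d(F)-1$. By (6), $\Psi(u)_F\ge\psi_F(1-\delta)+cw_K$. The claim follows since $cw_K=2w_F$ and $\Delta_F\ge0$.

With (5) and $w_F\ge\eta$, the claim gives $\Psi(u)_F\ge u_F$ for all $F\in C$. Now $e^{(j)}\ge u$ holds for all $j\ge h$ by induction. Indeed, the two vectors agree outside $C$, and for $F\in C$,
$$e_F^{(j+1)}=\Psi_j(e^{(j)})_F\ge\Psi_h(u)_F\ge u_F.$$
In the limit, $1-|f_F|\ge(1-\delta)e_F$, which proves (3).

*Step 3: consequences of small gains.* From now on, assume $\Delta_F<\gamma$ for all $F\in C$. If $e_F\le\delta$ throughout $C$, then (3) is immediate. Otherwise, (7) and strong connectivity give $e_F\ge c^n\delta$ for all $F\in C$. We derive three properties of the equation of every defined symbol $F$, inside or outside $C$.

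(i) *$\psi_F(0)\le\theta$.* For $F\in C$, we have $\psi_F(0)\le\Delta_F/\delta\le c^n\theta$. For $F\notin C$, take a shortest path from $C$ to $F$, with first edge $F'\to K$. By (6) and (7), $c^n\theta\ge\psi_{F'}(0)\ge c\,e_K\ge c^ne_F$. So $\psi_F(0)\le e_F\le\theta$.

(ii) *$f_G$ has no dead monomial.* A null symbol has entry 1 in $e[0]$, so a dead monomial contributes its whole coefficient to $\psi_F(0)$. If there were one, Lemma 6(c) would give $\psi_F(0)\ge c>\theta$.

(iii) *If $y_i^2$ divides a monomial of $f_G$, then $H_i\notin C$.* Suppose that $H_i\in C$. Then $F\in C$, because $F$ is reachable from $C$. The monomial is live by (ii). By Lemma 6(b), the part of $\psi_F$ contributed by $p$ has second derivative at most $-c\,e_{H_i}^2$ on $[0,1]$. The remaining part is concave. Hence
$$\Delta_F\ge\tfrac12\,c\,e_{H_i}^2\,\delta(1-\delta)\ge c^{2n+1}\delta^3/4\ge\gamma,$$
a contradiction.

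*Step 4: comparison with a polynomial system.* Call a variable of $K$ *multiple* if its square divides a monomial of $f_K$, and *simple* otherwise. For $r\sqsubseteq f_K$, let $r^\flat$ be the result of setting the multiple variables of $K$ to 1. This is a polynomial with square-free monomials in the simple variables, and $|r^\flat|=|r|$.

We define a map $P$ on tuples $v=(v_K)$ of polynomials with square-free monomials in the simple variables. For basic $K$, let $P(v)_K=f_K^\flat$. For defined $F$, obtain $P(v)_F$ from $v_G$ by substituting $v_{H_i}$ for each simple $y_i$, setting the multiple variables of $F$ to 1, and dropping the monomials that are not square-free.

In terms of coefficients, $P$ is a polynomial map with non-negative rational coefficients. It has at most $n2^n$ variables and degree at most $n+1$, and its description length is elementary in $n$. It preserves the property that all masses are at most 1. Its iterates from 0 therefore converge to a least non-negative fixpoint $v^*$.

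Consider a defined $F$ and a variable $y_i$ that occurs in $f_G$. There is no cancellation in $f_F=f_G(f_{H_1},\dots,f_{H_m})$, and by (ii) no monomial of $f_G$ vanishes under this substitution. Two facts follow. Every multiple variable of $H_i$ is multiple for $F$. Moreover, if $y_i$ is multiple, then every variable occurring in $f_{H_i}$ is multiple for $F$.

Now let $r=(r_K)$ be any tuple with $r_K\sqsubseteq f_K$, and write $r'_F=r_G(r_{H_1},\dots,r_{H_m})$. By the two facts, $(r'_F)^\flat$ is obtained from $r_G$ by substituting $r_{H_i}^\flat$ for each simple $y_i$, substituting the constant $|r_{H_i}|$ for each multiple $y_i$, and setting the multiple variables of $F$ to 1. We obtain $P(r^\flat)_F$ by raising these constants to 1 and dropping the monomials that are not square-free. Therefore
$$(r'_F)^\flat\sqsubseteq P(r^\flat)_F,\qquad|P(r^\flat)_F|-|r'_F|\le|r_G|-r_G(b),\tag{8}$$
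where $b_i=|r_{H_i}|$ for multiple $y_i$ and $b_i=1$ for simple $y_i$. The second inequality holds monomial by monomial, since the factors substituted for simple variables have mass at most 1.

Applying the first part of (8) to $r=p^{(j)}$ gives $(p^{(j)})^\flat\le v^*$ by induction on $j$. So $v=(g^{(h)})^\flat$ satisfies $v\le f^\flat\le v^*$.

Finally, apply (8) to $r=g^{(h)}$. By (iii), $b_i\ge1-e[0]_{H_i}$ for all $i$, so $|r_G|-r_G(b)\le\psi_F(0)\le\theta$. Thus
$$v_F\sqsubseteq(g_F^{(h+1)})^\flat\sqsubseteq P(v)_F,$$
and the two differences in mass are at most $\eta$ and $\theta$, respectively. For basic $K$ we have $P(v)_K=v_K$. Hence $\|P(v)-v\|_1\le2n\theta$. By the choice of $\theta$, Lemma 7 gives $\|v^*-v\|_1\le\delta$. Since $v\le f^\flat\le v^*$, (3) follows. ∎

We can now put the components together.

**Theorem 9 (tail bound)** *There is a constant $\kappa$ such that, for every SMG $\mathcal G$ of size $n$ and every integer $q\ge1$,*
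$$\mathit{tail}_{\mathcal G}(A_{\kappa n}(q))\le1/q.$$

**Proof** Say that a series $f$ has *modulus* $M$ if, for all integers $q\ge1$ and all $x,x'$ in the unit cube, $\|x-x'\|_\infty\le1/M(q)$ implies $|f(x)-f(x')|\le1/q$. A composition of series with modulus $M$ has modulus $M\circ M$.

Take the trimmed system from Lemma 5, of size $n'=O(n)$. With $E$ from Lemma 8, choose an absolute constant $b\ge2$ such that
$$3q+2^{E(n'+3q)}\le A_b(q+n')\le A_{b+n'}(q).$$
The basic polynomials are 2-Lipschitz, so they have modulus $A_{b+n'}$.

We treat the components from the bottom up. Suppose that the basic symbols and all symbols below $C$ have modulus $A_k$, where $k\ge b+n'$. By induction on $j$, the series $g_F^{(j)}$ with $F\in C$ have modulus $A_k^{2^j}$. By Lemma 8 and (2), $f_F$ is uniformly within $1/(3q)$ of $g_F^{(h)}$ for some $h\le E(n'+3q)$. By (1),
$$A_k^{2^h}(3q)\le A_{k+1}(3q+2^h)\le A_{k+1}(A_{k+2}(q))\le A_{k+3}(q).$$
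So $f_F$ has modulus $A_{k+3}$. There are at most $n'$ components, and hence $f_S$ has modulus $A_k$ for $k=b+4n'$.

Let $N=A_k(2q)$. Since $1-(1-1/N)^\ell\ge1/2$ for $\ell>N$,
$$\tfrac12\,\mathit{tail}_{\mathcal G}(N)\le f_S(1)-f_S(1-1/N)\le\frac1{2q}.$$
Finally, $N\le A_k(A_{k+1}(q))\le A_{k+2}(q)$, and $k+2=O(n)$. ∎

**Corollary 10 (computability)** *Given SMGs $\mathcal G$ and $\mathcal G'$, an integer $q\ge1$, and a decision procedure for a language $L$, one can compute $Z_{\mathcal G}$, $\mathit{Prob}_{\mathcal G}(L)$ and $\mathit{dist}(\mathcal G,\mathcal G')$ to within $1/q$. If $L$ is given by a finite automaton or is a fixed primitive recursive language, the time is $A_{O(n)}(q)$, where $n$ is the total size of the grammars and the automaton.*

**Proof** Enumerate the derivations with at most $N=A_{\kappa n}(q)$ steps, which takes time elementary in $N+n$, and test their results for membership in $L$. By Theorem 9, ignoring the other derivations changes each quantity by at most $1/q$. The time bound follows from (1). ∎

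In particular, word probabilities are computable without the restriction to expansive grammars. The enumeration method of Angluin (1988) now applies to the whole class.

**Corollary 11** *Fix an alphabet. There is an algorithm that reads independent samples from $\mathit{Prob}_{\mathcal G}/Z_{\mathcal G}$, for an unknown SMG $\mathcal G$ with $Z_{\mathcal G}>0$, and with probability $1$ converges to an SMG with the same normalized distribution.*

**Proof** Enumerate the words, and enumerate the SMGs that have a derivation. After $N$ samples, use Corollary 10 to compute the normalized probabilities of the first $N$ words under the first $N$ grammars to within $N^{-1/3}$. Output the first grammar, if any, whose computed values are all within $2N^{-1/3}$ of the observed frequencies. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely these frequencies are within $N^{-1/3}$ of the truth for all large $N$. The first correct grammar then eventually always passes the test, and each earlier grammar eventually always fails it. ∎

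**Remark 12** The proof of Lemma 8 depends on every series being bounded at $(1,\dots,1)$. This holds for SMGs because each argument is described by a single termination probability. In a general order-2 PHORS, an argument may choose among several continuations, and the series need only be bounded on a product of simplices. Our argument does not cover that case.

## 4. Lower Bounds

This section shows that the Ackermann function is unavoidable. All the grammars constructed here are consistent and expansive. Unless stated otherwise, the rules of a non-terminal are equally likely.

We begin with rules that mirror the definition of $A_k$:
$$D_0\,x\to x\cdot x\cdot x,\qquad D_{k+1}\,x\to D_{k+1}(D_k\,x)\mid D_k(D_k\,x).$$
The term $D_{k+1}\,x$ is rewritten to the $j$-fold application $D_k^j\,x$ with probability $2^{1-j}$, for $j\ge2$. By Lemma 3 and induction, $D_k\,x$ almost surely yields $x^{N_k}$ for some finite $N_k\ge1$. Put $\chi_k(\xi)=1-\mathbb E\,(1-\xi)^{N_k}$.

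**Lemma 13** *For all $k\ge0$ and $m\ge1$, we have $\chi_k(2^{-A_k(m)})\ge2^{-m}$.*

**Proof** For $k=0$, note that $1-(1-\xi)^3\ge2\xi$ when $0\le\xi\le1/4$. The function $\chi_k$ is increasing and satisfies $\chi_k(\xi)\ge\xi$. So, by Lemma 3,
$$\chi_{k+1}(\xi)=\sum_{j\ge2}2^{1-j}\chi_k^j(\xi)\ge2^{1-m}\chi_k^{m+1}(\xi),$$
where $\chi_k^j$ is the $j$-th iterate. Since $A_{k+1}(m)=A_k^{m+1}(1)$, applying the induction hypothesis $m+1$ times gives $\chi_k^{m+1}(2^{-A_{k+1}(m)})\ge1/2$. ∎

For $k\ge1$, add the rule $R_k\,x\to D_0^k(D_k\,x)$, which concatenates $3^k$ independent outputs of $D_k\,x$.

**Theorem 14 (optimality of the tail bound)** *The grammar with start rule $S\to R_k\,\mathtt a$ has size $O(k)$, and the length $N$ of the word it generates satisfies*
$$\Pr[N>A_k(1)]\ge1-2^{-k},\qquad\Pr[N>2^{A_k(m)-m-1}]\ge2^{-m-1}\quad(m\ge1).$$

**Proof** For $\xi=2^{-A_k(1)}$, Lemma 13 gives $\mathbb E\,(1-\xi)^N\le2^{-3^k}$. If $N\le A_k(1)$, then $(1-\xi)^N\ge1-N\xi\ge1/2$. So this event has probability at most $2^{1-3^k}\le2^{-k}$.

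For $\xi=2^{-A_k(m)}$ and any $L>0$, we have $2^{-m}\le\mathbb E\,[1-(1-\xi)^N]\le\Pr[N>L]+L\xi$. Take $L=2^{A_k(m)-m-1}$. ∎

A derivation of $\mathtt a^N$ uses the rule for $D_0$ exactly $(N-1)/2$ times. Hence the level in Theorem 9 must grow linearly with $n$. Each SMG has a primitive recursive tail bound, but no single primitive recursive function works for all of them.

We will use $R_k$ to repeat an experiment very many times. The experiment comes from a *reset net*, a nondeterministic finite control with counters that start at 0. Each transition increments a counter, decrements a positive counter, or resets a counter to 0. A run is *successful* if it leads from the initial state to the final state. We use two known facts.

- Deciding whether a reset net has a successful run is Ackermann-hard (Schnoebelen, 2010; Schmitz, 2016).
- There is a primitive recursive $r$ such that a net of size $n$ with a successful run has one of length at most $A_{r(n)}(1)$.

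The second fact is a standard consequence of the Ackermannian bound on controlled bad sequences (Figueira et al., 2011). Read a shortest successful run backwards, recording the state and the least counter values that enable the remaining transitions. The $j$-th record has entries at most $j$. No record dominates an earlier one with the same state, since otherwise the run could be shortened.

The *sign* of a word over $\{\mathtt a,\mathtt b\}$ is $+1$ if it has an even number of $\mathtt b$'s, and $-1$ otherwise. The next construction cancels illegal runs by multiplying with a factor that vanishes when a zero counter is decremented. This idea is due to Benedikt et al. (2017), who used it for polynomial automata. We realize it without subtraction and without deleting arguments.

**Lemma 15** *From a reset net of size $n$, one can construct in polynomial time expansive rules and two almost surely terminating terms $X^+,X^-$ over $\{\mathtt a,\mathtt b\}$ with the following properties. If there is no successful run, the two terms generate the same distribution. If there is a successful run of length $\ell$, the expected sign of $X^+$ exceeds that of $X^-$ by some $\beta\in[1/E(n+\ell),1]$.*

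**Proof** Let $U\to\mathtt a\cdot\mathtt a$ have probability $3/4$ and $U\to\mathtt a\cdot\mathtt b$ probability $1/4$, so that $U$ has expected sign $1/2$. Add the rules
$$M\,v_1v_2v_3v_4\to v_1\cdot v_2\cdot v_3\cdot v_4\cdot v_1\cdot v_2\ \mid\ v_1\cdot v_2\cdot v_3\cdot v_4\cdot v_3\cdot v_4.$$
For each state $p$ and each $\sigma\in\{+,-\}$, take a non-terminal $Q_p^\sigma$. Its parameters are $y^+$, $y^-$, and a pair $x_i,u_i$ for each counter $i$. A transition from $p$ to $p'$ gives a rule in which $Q_p^\sigma$ calls $Q_{p'}^\sigma$. The parameters are passed on with the following simultaneous changes.

| Transition | Changes |
|---|---|
| increment $i$ | $u_i:=u_i\cdot U$ |
| reset $i$ | $x_i:=x_i\cdot u_i$, $\ u_i:=x_i\cdot u_i$ |
| decrement $i$ | $x_i:=x_i\cdot U$, $\ y^+:=M\,y^+x_i\,y^-u_i$, $\ y^-:=M\,y^+u_i\,y^-x_i$ |

Each $Q_p^\sigma$ also has a stopping rule. Let $\Pi$ be the concatenation of all the parameters. The right-hand side is $\Pi\cdot U\cdot y^\sigma$ if $p$ is final, and $\Pi\cdot U\cdot U$ otherwise. The term $X^\sigma$ calls $Q^\sigma_p$ at the initial state $p$, with $y^-=U\cdot U$ and all other parameters equal to $U$. The rules are expansive. Since a stopping rule is almost surely chosen, $X^\sigma$ terminates almost surely.

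For a closed term $t$, let $\langle t\rangle(z)$ be the generating function of the number of occurrences of $U$ that get rewritten in a derivation from $t$. It determines the distribution of the word, and the expected sign is $\langle t\rangle(1/2)$.

Follow a path of the finite control. As long as it is a legal run, we have $\langle x_i\rangle=z^{\alpha_i}$ and $\langle u_i\rangle=z^{\alpha_i+c_i}$ for some $\alpha_i$, where $c_i$ is the value of counter $i$. The difference $\langle y^+\rangle-\langle y^-\rangle$ starts as $z-z^2$ and changes only at decrements, where it is multiplied by
$$\tfrac12\langle y^+\rangle\langle y^-\rangle\langle x_i\rangle\langle u_i\rangle\bigl(\langle x_i\rangle-\langle u_i\rangle\bigr).$$
This factor is the zero polynomial if $c_i=0$, and it is positive at $z=1/2$ if $c_i>0$.

Thus $\langle X^+\rangle-\langle X^-\rangle$ is a sum with one term for each successful run, and each term is positive at $z=1/2$. The value of a term there is a rational computable in elementary time from the net and the run, which gives the lower bound on $\beta$. Both expected signs lie in $[0,1]$, so $\beta\le1$. ∎

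Add the rules $Y\to\mathtt a\cdot(X^+)\mid\mathtt b\cdot(X^-)$. The sign of $Y$ is a fair coin if there is no successful run, and has mean $\beta/2$ otherwise. A *block* is a word over $\{\mathtt a,\mathtt b\}$ followed by $\mathtt c$, and it has the sign of that word. Let $L_{\mathrm{maj}}$ be the deterministic one-counter language of sequences of blocks with more positive than negative blocks.

**Theorem 16 (Ackermann-completeness)** *The following promise problems are in Ackermann for all SMGs, and are Ackermann-hard for consistent expansive SMGs over three terminals.*

*(a) Distinguish $\mathit{dist}(\mathcal G,\mathcal G')=0$ from $\mathit{dist}(\mathcal G,\mathcal G')\ge0.99$.*

*(b) Distinguish $\mathit{Prob}_{\mathcal G}(L_{\mathrm{maj}})\le1/2$ from $\mathit{Prob}_{\mathcal G}(L_{\mathrm{maj}})\ge0.99$.*

**Proof** The upper bounds follow from Corollary 10. For hardness, take a reset net of size $n$. By (1), we can compute primitive recursively a number $k\ge10$ with $A_k(1)\ge1000\,E(n+A_{r(n)}(1))^2$, where $E$ is from Lemma 15. If a successful run exists, then $A_k(1)\ge1000/\beta^2$.

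For (a), use the two start rules $S\to R_k((X^\pm)\cdot\mathtt c)$. If there is no successful run, the two distributions coincide by Lemmas 3 and 15. Suppose that there is one. Each grammar generates $N$ independent blocks, and by Theorem 14, $N>1000/\beta^2$ except with probability at most $2^{-10}$. For such $N$, Chebyshev's inequality shows that the average sign deviates from its mean by $\beta/2$ or more with probability at most $0.004$. The event that the average exceeds the midpoint of the two means therefore has probability at least $0.995$ under one grammar and at most $0.005$ under the other.

For (b), use $S\to R_k(Y\cdot\mathtt c)$. If there is no successful run, the probability is at most $1/2$ by symmetry. Otherwise, the same estimate shows that it is at least $0.995$. ∎

A finite automaton cannot take a majority. It can, however, wait for a group of coins that all agree, as in the constructions of Freivalds (1981) and Gimbert and Oualhadj (2010). This detects a small bias only if the groups are very large. Our last proof obtains large groups by conditioning on a nested sequence of rare events.

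**Theorem 17 (regular languages)** *Given a consistent expansive SMG $\mathcal G$ and a deterministic finite automaton for $L$, it is Tower-hard to distinguish $\mathit{Prob}_{\mathcal G}(L)\le1/2$ from $\mathit{Prob}_{\mathcal G}(L)\ge0.99$.*

**Proof** *Step 1: the source problem.* By the standard simulation of Turing machines, it is Tower-hard to decide whether a two-counter machine halts while the sum of its counters stays at most $\mathit{tower}(t)$, for $t$ given in unary. We turn an instance into a reset net by the budget construction of Schnoebelen (2010).

Write $(\cdots)^*$ for nondeterministic repetition, and let $\mathit{move}_{i,j}(x,y)$ be the program $(x\mathrel{-}=i;\ y\mathrel{+}=j)^*;\ \text{reset }x$. With auxiliary counters $y,z$ that start at 0, define
$$\mathit{exp}:\quad y\mathrel{+}=1;\ \bigl(x\mathrel{-}=1;\ \mathit{move}_{1,2}(y,z);\ \mathit{move}_{1,1}(z,y)\bigr)^*;\ \text{reset }x;\ \mathit{move}_{1,1}(y,x),$$
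$$\mathit{log}:\quad\mathit{move}_{1,1}(x,y);\ \bigl(\mathit{move}_{2,1}(y,z);\ \mathit{move}_{1,1}(z,y);\ x\mathrel{+}=1\bigr)^*;\ y\mathrel{-}=1;\ \text{reset }y.$$
These programs turn $x=m$ into a value at most $2^m$ and at most $\log_2m$, respectively. Equality is attainable whenever the bound is an integer.

The net sets $x$ to 1 and runs $\mathit{exp}$ $t$ times. It then simulates the machine, paying for increments from $x$, returning decrements to $x$, and replacing zero tests by resets. On halting, it moves both counters into $x$, runs $\mathit{log}$ $t$ times, and decrements $x$. This last step is possible only if no reset destroyed a token, in which case all zero tests were correct. Conversely, a halting computation within the bound gives a successful run whose five counters stay at most $\mathit{tower}(t)$. After removing repeated configurations, its length is at most the number of states times $(\mathit{tower}(t)+1)^5$.

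By Lemma 15, we can therefore compute in elementary time a number $n\ge2$ and rules for $Y$ such that the mean sign $\mu$ of $Y$ is 0 for a negative instance, and lies in $[1/\mathit{tower}(n),1/2]$ for a positive one.

*Step 2: the grammar and the automaton.* A *panel of size $m$* is a sequence of $m$ blocks followed by $\mathtt d$. It is *unanimous* if all its blocks have the same sign. Using new terminals $\mathtt l_i,\mathtt r_i$ for $1\le i<n$, take the rules
$$\begin{aligned}
S&\to V_1((Y\cdot\mathtt c)^{200}),\\
V_i\,y&\to R_k\bigl((T_i\,(y\cdot\mathtt d)\,(Y\cdot\mathtt c))\cdot\mathtt r_i\bigr),\\
T_i\,x\,y&\to T_i\,(x\cdot x\cdot x\cdot x)\,(y\cdot y)\ \mid\ x\cdot\mathtt l_i\cdot(V_{i+1}\,y),\\
V_n\,y&\to R_k(y\cdot\mathtt d),
\end{aligned}$$
where $k$ is fixed below. They are expansive, and consistent by downward induction on $i$.

Suppose that the argument of $V_i$ generates $m$ blocks. For $i<n$, the output is a list of independent *trials*. A trial draws $j\ge0$ with probability $2^{-j-1}$ and generates $4^j$ panels of size $m$. It then generates, between $\mathtt l_i$ and $\mathtt r_i$, a list of level $i+1$ with panel size $2^j$. The trial *succeeds* if one of its $4^j$ panels is unanimous. A list of level $n$ is just a sequence of panels.

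At level $i<n$, the automaton reads the panels of a trial. If the trial succeeds, it moves to level $i+1$ on reading $\mathtt l_i$ and never returns. Otherwise it skips to the next $\mathtt r_i$ and tries again. At level $n$, the first unanimous panel decides: the automaton accepts if its sign is positive and rejects otherwise. It also rejects if the current list runs out. This takes $O(n)$ states. If $\mu=0$, the acceptance probability is at most $1/2$ by symmetry.

*Step 3: the positive case.* For the analysis, extend each list to an infinite independent sequence. Suppose that the automaton enters level $i<n$ with panel size $m\ge200$. A block is positive with probability in $[1/2,3/4]$, so a panel is unanimous with probability between $2^{-m}$ and $2(3/4)^m\le2^{-m/3}$. Write this probability as $4^{-\lambda}$, where $m/6\le\lambda\le m/2$.

The probability that a trial draws $j$ and succeeds is at most
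$$2^{-j-1}\min(1,4^{j-\lambda})=2^{-\lambda-1}\,2^{-|j-\lambda|}.$$
For $j=\lceil\lambda\rceil$, it is at least $2^{-\lambda-3}$. So the first successful trial has $|j-\lambda|>\lambda/2$ with probability at most $16\cdot2^{-m/12}$. Outside this event, the next panel size lies in $[2^{m/12},2^m]$.

For $m\ge200$ we have $2^{m/12}\ge100\cdot2^{m/100}$. Hence, except with total probability less than $0.001$, the panel size $m_i$ at every level $i$ satisfies
$$100\,\mathit{tower}(i)\le m_i\le\mathit{tower}(i+3).$$
Given such an $m_n$, the first unanimous panel at level $n$ is negative with probability at most $((1-\mu)/(1+\mu))^{m_n}\le\exp(-\mu m_n)\le\exp(-100)$.

It remains to account for the lists being finite. Within the size bounds, each trial succeeds, and each final panel is unanimous, with probability at least $\rho=2^{-\mathit{tower}(n+3)-3}$. By Theorem 14, the probability that one of the $n$ visited lists runs out while these bounds hold is at most $n(2^{-k}+(1-\rho)^{A_k(1)})$. Since $A_k(1)\ge A_4(k-3)=\mathit{tower}(k)-3$ for $k\ge4$, some $k=n+O(1)$ makes this less than $0.001$. The automaton thus accepts with probability at least $0.99$. ∎

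## 5. Conclusions

We have proved that the normalizing constants, language probabilities and distances of arbitrary SMGs are computable. The main step was to show that each recursive component converges at an elementary rate once the components below it are known exactly. This yields an Ackermannian tail bound whose level is optimal up to a constant factor. For distances and for a fixed one-counter language, no primitive recursive algorithm exists, even for consistent expansive grammars.

Two questions of complexity remain. Approximating the probability of a regular language is Tower-hard and lies in Ackermann, and we do not know its exact position. Our lower bounds also concern only consistent grammars, so they leave open whether the normalizing constant can be approximated much faster than by summing derivations.
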